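# Random Knapsack in Expected Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the 0/1 knapsack problem in the semi-random model of Beier and Vöcking. An adversary chooses positive integer weights and the capacity. The $n$ profits are drawn independently from possibly different distributions on $[0,1]$ with densities at most $\phi$. For every fixed $\varepsilon>0$, we give a deterministic algorithm that always finds an optimal solution and has expected running time $O((\phi n)^{1+\varepsilon})$ on a unit-cost RAM. The best published bound we know for this model is $O(\phi n^3)$. Up to $\varepsilon$, the exponent of $n$ is optimal, and so is the exponent of $\phi$ under the randomized Strong Exponential Time Hypothesis.

The main tool is a worst-case procedure. Given $m$ items with profits at most $p_{\max}$, it fixes, in time $O((m p_{\max}/\Delta)^{1+\varepsilon})$, every variable on which all solutions within $\Delta$ of the optimum agree.

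**Keywords**

knapsack problem, exact algorithms, smoothed analysis, geometry of numbers

## 1 Introduction

An instance of the 0/1 knapsack problem has weights $w_1,\dots,w_n$, profits $p_1,\dots,p_n$ and a capacity $c$. We seek $x\in\{0,1\}^n$ maximizing $p\cdot x$ subject to $w\cdot x\le c$. The problem is NP-hard, yet large random instances are solved in little more time than it takes to read them.

Beier and Vöcking [4] showed that random profits alone make the problem tractable, whatever the weights are. If the profits are independent and non-negative, with densities at most $\phi$ and means at most $P$, then the expected number of dominating (Pareto-optimal) sets is $O(\phi Pn^4)$. The Nemhauser/Ullmann algorithm [13] lists these sets for each prefix of the items, and so runs in expected time $O(\phi Pn^5)$. For profits in $[0,1]$, Beier, Röglin and Vöcking [3] improved these bounds to $O(\phi n^2)$ and $O(\phi n^3)$; see Röglin's survey [14]. Listing dominating sets cannot give a subquadratic algorithm, as there can be $\Omega(n^2)$ of them [4].

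When the weights are uniformly random too, a core algorithm takes expected time $n\operatorname{polylog}n$ [5]. Its analysis rests on Lueker's bound on the integrality gap [10]. That bound fails for adversarial weights: equal weights can already make the gap constant. Nearly equal weights can force the optimum far away from the greedy solution.

In this paper, we show that adversarial weights do not prevent an almost linear expected running time.

### 1.1 The algorithm

A *$\Delta$-reduction* of an instance fixes some of its variables, subject to two conditions.

- Every optimal solution agrees with the fixed values.
- For each variable left free and each of its two values, some feasible solution takes this value and has profit at least $\mathrm{OPT}-\Delta$.

The algorithm first discards items heavier than $c$. Starting with the largest power of two $\Delta\le\max_i p_i$, it computes a $\Delta$-reduction, removes the fixed items, adjusts the capacity, and halves $\Delta$. It repeats this until no item is free. Its steps alternate with those of the Nemhauser/Ullmann algorithm on the whole instance, and we stop when either finishes. The answer is always optimal.

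The randomness enters through the threshold argument behind the isolating lemma [12, 6].

**Lemma 1.** *For each item $i$ there is a number $\vartheta_i$, not depending on $p_i$, such that $i$ is free after the round with parameter $\Delta$ only if $|p_i-\vartheta_i|\le\Delta$.*

*Proof.* In the original instance, let $\alpha$ be the best profit with $x_i=0$ and $\beta+p_i$ the best profit with $x_i=1$. If $i$ is free, both are within $\Delta$ of the optimum. Take $\vartheta_i=\alpha-\beta$. □

Thus about $\phi n\Delta$ items reach precision $\Delta$. If a round costs about $1/\Delta$ per item, every round costs about $\phi n$. The difficulty is to achieve this cost. Dynamic programming loses one polynomial factor because partial sums range widely, and another because rounding errors accumulate.

### 1.2 Our contribution

Throughout, weights are positive integers of any size. We use a unit-cost RAM with arithmetic, comparisons, and rounding of numbers of polynomial magnitude. Constants may depend on the fixed $\varepsilon>0$.

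- *Random profits.* For independent profits in $[0,1]$ with densities at most $\phi$, the expected running time is $O((\phi n)^{1+\varepsilon})$. The algorithm need not know $\phi$. Exponential profits and Gaussian perturbations are covered as well. See Section 2.
- *Lower bound.* Under the randomized Strong Exponential Time Hypothesis (SETH), expected time $\phi^{1-\delta}\operatorname{poly}(n)$ is impossible for every $\delta>0$. See Section 3.
- *Reductions in the worst case.* A $\Delta$-reduction of any instance with $m$ items can be computed in time $O((mp_{\max}/\Delta)^{1+\varepsilon})$. See Section 4.

The constants are very large. We make no claim for random weights with adversarial profits.

**Related techniques.** Variable fixing goes back to Ingargiola and Korsh [8]. The work closest to Section 4 is that of Zhou [16] and of Chen, Mao and Zhang (see [16]). They solve integer instances in time $\tilde O(n+\min(w_{\max},p_{\max})^{1.8340+\varepsilon})$. The following ingredients appear in [16]:

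- grouping targets by LP prices and symmetric neighborhoods, which are a form of Macbeath regions [11];
- adding a coordinate along a thin direction, and rounding with a reserve of items;
- measuring progress by normalized volume, and a Vandermonde perturbation of the objective.

Reserves originate in the inverse theory of subset sums [7]. Our recursion differs in that it carries a real coordinate without accumulating rounding errors, and it can preserve any one prescribed variable. The application needs both properties. We build the reserve by an elementary counting argument and use no result of [7] or [16].

## 2 Random profits

**Theorem 2.** *Let the profits be independent and non-negative with densities at most $\phi$. Let $P$ satisfy $\mathbf E[p_i]\le P$ and $\Pr[p_i>P]\le(\phi Pn)^{-6}$ for all $i$. For every $\varepsilon>0$, the algorithm can be implemented with expected running time $O((\phi Pn)^{1+\varepsilon})$.*

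*Proof.* We compute the reductions by Theorem 5 below. Put $Z=\phi Pn$ and $\Delta_0=P/Z^7$. A non-negative variable with density at most $\phi$ has mean at least $1/(2\phi)$, so $Z\ge n/2$. Let $\mathcal A_i$ be the event that $p_i>P$ or $|p_i-\vartheta_i|\le\Delta_0$. Given the other profits, it has probability at most $3Z^{-6}$.

Suppose no $\mathcal A_i$ occurs. By Lemma 1, no item survives a round with $\Delta\le\Delta_0$. The first round costs $O(n^{1+\varepsilon})$. Every later round has as its parameter one of the $O(\log(2Z))$ powers of two in $(\Delta_0/2,P]$. At most
$$m_\Delta=|\{i:|p_i-\vartheta_i|\le2\Delta\}|$$
items enter it, so it costs $O(m_\Delta (P/\Delta) Z^{8\varepsilon})$. Since $\mathbf E[m_\Delta]\le4\phi n\Delta$, this case contributes $O(Z^{1+9\varepsilon})$ to the expectation.

If $\mathcal A_i$ occurs, we charge the Nemhauser/Ullmann algorithm. Adding one item at most doubles the number of dominating sets. Hence its running time is bounded by a function of the profits other than $p_i$, and this function has expectation $O(\phi Pn^5)$ by [4, Theorem 8]. All these events together contribute $O(n\cdot Z^{-6}\cdot\phi Pn^5)=O(1)$. Rescaling $\varepsilon$ completes the proof. □

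**Corollary 3.** *For every $\varepsilon>0$ and independent profits, the expected running time is*

1. *$O((\phi n)^{1+\varepsilon})$ for profits in $[0,1]$ with densities at most $\phi$;*
2. *$O(n^{1+\varepsilon})$ for exponential profits with a common parameter;*
3. *$O((n/\sigma)^{1+\varepsilon})$ if adversarial profits in $[0,1]$ receive Gaussian noise of standard deviation $\sigma\le1$, and items with negative profit are dropped.*

*Proof.* In the first case take $P=1$. In the second, we can take $\phi P=O(\log n)$. In the third, condition on the set of items that remain, which at most doubles the densities, and take $P=O(\log(2n/\sigma))$. □

## 3 Lower bound

Linear time is needed to read the input. The dependence on $\phi$ cannot be improved by a polynomial factor either.

**Theorem 4.** *Under randomized SETH, for no $\delta>0$ does an exact algorithm have expected running time $\phi^{1-\delta}\operatorname{poly}(n)$ in the model of Corollary 3(1).*

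*Proof.* Abboud, Bringmann, Hermelin and Shabtay [1] show that the hypothesis rules out time $T^{1-\delta}\operatorname{poly}(n)$ for Subset Sum with target $T$. Given such an instance with numbers $w_i\le T$, use capacity $T$ and profits $(w_i+\eta_i)/(T+1)$, where $\eta_i$ is uniform in $[0,1/(2n)]$. Then $\phi=2n(T+1)$, and an optimal filling has maximum weight among the feasible ones. □

## 4 Reductions in the worst case

**Theorem 5.** *Let $\varepsilon>0$. For $m$ items with profits in $[0,p_{\max}]$ and $0<\Delta\le p_{\max}$, a $\Delta$-reduction can be computed deterministically in time $O((mp_{\max}/\Delta)^{1+\varepsilon})$.*

We build a tree of constant depth in which each path from the root to a leaf assigns a default value to every item. Some nearly optimal solution deviates from the defaults of one path on only a few items. Few deviations mean short tables and small rounding errors, so a dynamic program over the tree can find it.

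Assume that $1/\varepsilon$ is an integer and at least 10. Let $N$ be the least power of $2^{1/\varepsilon^6}$ that exceeds both $(mp_{\max}/\Delta)^2$ and a sufficiently large constant. Put
$$K=N^{\varepsilon},\quad A=N^{\varepsilon^3},\quad G=N^{\varepsilon^6},\quad H=K/G,\quad J=H/128,\quad E=KG,\quad \tau=G/H.$$
Measure profits in units of $\Delta/K^2$ and round them down to multiples of $1/N$. This gives numbers $a_i\in[0,W]$, where $W=K^2p_{\max}/\Delta$ and $mW\le N$. The profit of any solution changes by at most one unit. An error of $O(E)$ units will be acceptable.

We use the following facts in fixed dimension. Write $\#\Omega$ for the number of integer points in $\Omega$.

- A linear program with variables in $[0,1]$ and $O(1)$ further constraints can be solved, together with its dual, in linear time [15].
- From a compact spanning set one can choose a basis, called a *spanner*, in which all elements of the set have coefficients in $[-2,2]$. This takes $O(1)$ linear optimizations over the set [2].
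- A symmetric convex body satisfies $\operatorname{vol}\Omega=O(\#\Omega)$ and $\#(2\Omega)=O(\#\Omega)$. If its integer points span the space, then $\#\Omega=O(\operatorname{vol}\Omega)$. See [17, Chapter 3].

### 4.1 Subproblems

A *subproblem* has a set $F$ of items, called its *pool*. Each item has an integer weight $w_i$ of arbitrary sign and a vector $v_i$ in a lattice $\mathbb L\subset\mathbb R^r$. There are two kinds.

- In a *mixed* subproblem, $\mathbb L=\frac1N\mathbb Z\times\mathbb Z^{r-1}$ and $e$ is the first unit vector. The *integer part* of a vector consists of its other coordinates.
- In a *pure* subproblem, $\mathbb L=\mathbb Z^r$ and $e=0$. The integer part is the whole vector.

Write $Vx=\sum_i x_iv_i$, and call $\operatorname{conv}\{\pm v_i,\pm e\}$ the *hull*. A subproblem also has a *region* $t+\Omega$. Here $t$ is in the span of the hull, and $\Omega$ is a symmetric polytope with $O(1)$ facets that contains $K$ times the hull.

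The root is mixed, with $r=1$, $v_i=a_i$ and $\Omega=[-KW,KW]$. Its center $t$ is the profit of the greedy solution, so its region contains $Vx$ for every optimal $x$.

Each subproblem is first *normalized*. We restrict to the span of the hull and express the integer parts in a basis of the lattice they generate. The resulting dimension $r$ is the *rank*, and $\#\Omega$ is the *size*. Normalizing does not increase $\#\Omega$.

Next take a spanner $b_1,\dots,b_r$ of the set consisting of $e$ and the vectors $v_i$ with their first coordinates rounded down. Put
$$B=\Big\{\sum_l t_lb_l:|t_l|\le4\Big\},\qquad \Psi=\operatorname{vol}B\ge1,$$
and let $\|\cdot\|$ be the norm with unit ball $B$. Then $B$ contains the hull and lies in $8r$ times the hull. In terms of the coordinates before normalization,
$$\Psi=O(\#\text{hull}),\qquad\text{and}\qquad \Psi=\Theta(\operatorname{vol}(\text{hull})/\kappa)\ \text{ if the hull is full-dimensional},\tag{1}$$
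where $\kappa$ is the index of the lattice generated by the integer parts.

A subproblem of rank zero is a leaf, with $\Psi=1$. Its default for item $i$ is 1 exactly if $w_i<0$.

In any other subproblem we add *auxiliary* items to the pool.

- There are $2H$ *heavy* items for each vector $\pm4b_l$, each of weight $1+\sum_{i\in F}|w_i|$.
- In the mixed case there are $E$ *dummies* for each of $\pm e$, each of weight zero.

We then number the items and add $\sum_{h=1}^{r+1}(\iota i)^h$ to $w_i$, where $\iota=N^{-O(1)}$ is sufficiently small. The total perturbation is below $1/2$. Moreover, for every $\theta$, at most $r$ items satisfy $w_i=\theta\cdot v_i$. Otherwise some integer dependency $\lambda$ among at most $r+1$ vectors would have $\sum\lambda_iw_i=0$. By the Vandermonde determinant, this sum is a nonzero integer polynomial in $\iota$. Its non-constant coefficients are $N^{O(1)}$, so it does not vanish. Here we use that all coordinates are $N^{O(1)}$, which holds because the tree has constant depth. Weights are scaled back to integers when passed to a child.

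### 4.2 Prices and certificates

Let $f(t)=\min\{w\cdot x:Vx=t,\ x\in[0,1]^F\}$, with $f(t)=\infty$ if there is no such $x$. This function is convex.

Partition space into *tiles* $b+JB$. Keep those that meet the region and for which $f$ is finite on $b+HB$. Thanks to the heavy items, we keep every tile that meets the region and contains some $Vx$ with $x$ using no auxiliary item. Since $KB\subseteq8r\Omega$, there are $O(\#\Omega/(J^r\Psi))$ tiles. They can be listed by a graph search.

For a tile with center $b$, let $\theta$ be an optimal dual solution for $f(b)$. Put
$$y_i=\mathbf 1[w_i<\theta\cdot v_i],\qquad \ell_i=|w_i-\theta\cdot v_i|,\qquad u_i=(1-2y_i)v_i .$$
The *flips* of $x$ are the items with $x_i\ne y_i$, and its *loss* is $\ell(x)=\sum_i\ell_i|x_i-y_i|$. Flipping item $i$ adds $u_i$ to $Vx$. By duality,
$$w\cdot x=f(b)+\theta\cdot(Vx-b)+\ell(x).\tag{2}$$
Thus $g(z)=f(b+z)-f(b)-\theta\cdot z\ge0$ is the least loss of a fractional $x$ with $Vx=b+z$. At most $r$ items have loss zero, so $\|Vy-b\|\le r$. Define
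$$\Gamma=\max_{z\in HB}\big(g(z)+g(-z)\big),\qquad Q=\{z:g(z)+g(-z)\le\Gamma\},\qquad S=Q\cap KB.$$
Items of loss zero cannot reach all of $HB$, so $\Gamma>0$. The set $Q$ is symmetric and convex, and $HB\subseteq S$. By convexity, a vertex of $HB$ attaining $\Gamma$ lies on the boundary of $Q$. We add a subscript $b$ to these objects when needed.

A *level* is a number $\mu\ge\mu_0:=\Gamma/J$. Put $F_\mu=\{i:\ell_i\le\mu\}$. Let $\Xi$ be the set of $\xi\in[-\frac12,\frac12)^r$ with $\xi\cdot b_l\in\frac{\tau}{4r}\mathbb Z$ for all $l$. It has $O(H^r\Psi)$ elements, which can be listed using a Hermite normal form. Up to an integer vector, every linear functional differs from some member of $\Xi$ by at most $\tau/2$ on $B$.

For $\xi\in\Xi$, let $z_i$ be the integer nearest to $\xi\cdot v_i$, and put $C=\{i\in F_\mu:|\xi\cdot v_i-z_i|\le\tau\}$. The *lifted subproblem* has pool $C$, the same weights, and vectors $(v_i,z_i)$. Its region is
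$$\sum_{i\in C}y_i(v_i,z_i)+\{(v,z):\|v\|\le K,\ |\xi\cdot v-z|\le K\tau\}.$$
We call $\xi$ a *certificate at level $\mu$* if the following hold.

- **(a)** $|\xi\cdot e|\le\tau$ and $|F_\mu\setminus C|\le J$.
- **(b)** Every $h\in[0,1]^C$ with $\sum h_i\ell_i\le5J\mu$ and $\|\sum h_iu_i\|\le7J$ satisfies $|\sum h_i(1-2y_i)(\xi\cdot v_i-z_i)|\le K\tau$.
- **(c)** After normalization, the lifted subproblem has $\Psi'\le\Psi/A$.

These conditions can be tested in time $|F|\operatorname{polylog}N$. A certificate says that the cheap items have arithmetic structure. The next lemma says that in its absence they can take the place of almost any set of flips.

**Lemma 6.** *Suppose a tile has no certificate at level $\mu$. Let $x\in\{0,1\}^F$ have $Vx$ in the tile and flip set $D$, and let $j$ be an item. Then there are $D^0\subseteq D$ with $|D^0|\le J$ and $x'\in\{0,1\}^F$ such that*

1. *the flips of $x'$ are $D^0$ and further items of total loss at most $2J\mu$;*
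2. *$x'_j=x_j$, and $Vx'-Vx=se$ with $|s|\le J$;*
3. *$w\cdot x'\le w\cdot x-\max\{0,\ \ell(D\setminus D^0)-2J\mu\}$.*

The proof is in the Appendix.

### 4.3 The tree

A subproblem has children of two origins.

*Lifted children.* For each tile, consider the levels $\mu_0$ and $2^l\ell_i>\mu_0$, for $i\in F$ and $0\le l\le\lceil\log_2|F|\rceil$. If there is a certificate at $\mu_0$, binary search finds a level that has a certificate and is either the last level or followed by a level without one. The lifted subproblem of this certificate becomes a child.

*Children of anchors.* Go through the tiles in order of non-increasing $\Gamma$. A center becomes an *anchor* unless it lies in $b+\frac12S_b$ for an earlier anchor $b$.

For each anchor, a spanner of $Q$ gives a parallelepiped
$$Q^+=\{z:|\chi_l(z)|\le1\text{ for }l=1,\dots,r\}\qquad\text{with}\qquad Q\subseteq Q^+\subseteq2rQ.$$
The anchor gets one child, with pool and region
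$$C=\{i:Kv_i\in Q^+,\ \ell_i\le\Gamma/K\},\qquad \sum_{i\in C}y_iv_i+22r\,(Q^+\cap KB).$$

- If $Ke\in Q^+$, the child keeps the vectors and weights.
- Otherwise choose $l$ with $|\chi_l(e)|>1/K$ and put $\chi=\chi_l/\chi_l(e)$. Then $|\chi|\le K$ on $Q$, and $|\chi(v_i)|\le1$ on $C$. We project the vectors and the region to their integer parts, and give item $i$ the weight $(1-2y_i)(\ell_i+\Gamma|\chi(v_i)|/K)$. This child is pure, and we call it *projected*.

Every arc of the tree has a *center*, namely that of the tile or anchor that produced it. The corresponding $y$ gives the *defaults* of the items that the child does not inherit.

**Lemma 7.** *The tree has constant depth, all ranks are at most $2/\varepsilon$, and the sizes sum to $O(KW^{1+\varepsilon})$.*

*Proof.* We first show that the sets $b+S_b/100$ are disjoint for distinct anchors. Suppose $b+\alpha=b'+\beta$, with $b$ earlier than $b'$, $\alpha\in S_b/100$ and $\beta\in S_{b'}/100$. Write $\Gamma=\Gamma_b\ge\Gamma_{b'}$ and $\tilde g(t)=g_b(t-b)$. For some $\rho$ and all $|s|\le100$,
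$$0\le\tilde g(b'+s\beta)-\tilde g(b')-s\rho\le\Gamma .$$
As $\tilde g\ge0$, taking $s=\pm100$ gives $100|\rho|\le\tilde g(b')+\Gamma$. Taking $s=1$ gives $\tilde g(b')+\rho\le\Gamma$. Hence $\tilde g(b')\le2\Gamma$ and $\tilde g(b'\pm100\beta)\le6\Gamma$.

Averaging with the point $b-\alpha$ yields $g_b((\pm100-1)\beta/2)\le3.5\,\Gamma$. By convexity $7\beta\in Q_b$, and so $7\beta\in S_b$. Then $b'-b=\alpha-\beta\in\frac12S_b$, contradicting the choice of $b'$.

The disjoint sets lie in $t+O(1)\Omega$, so $\sum_b\operatorname{vol}S_b=O(\#\Omega)$. The child of $b$ has size $O(\operatorname{vol}S_b)$, because $HB\subseteq S_b$. This also holds for a projected child, since $e\in S_b$. Thus the children of anchors have total size $O(\#\Omega)$.

By (1), each of them has $\Psi'=O(\Psi)$. Some point of $HB$ is on the boundary of $Q$, so there is a nonzero functional whose maximum on $Q^+/K$ is $O(1/G)$ times its maximum on $B$. Therefore $\operatorname{vol}(B\cap Q^+/K)=O(\Psi/G)$. By (1), the child either has $\Psi'=O(\Psi/G)$ or has smaller rank.

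A lifted child has size $O(K^r\Psi\cdot K\tau)$, where $K\tau=G^2$. So the lifted children have total size $O(G^{r+2}\#\Omega)$. Each has $\Psi'\le\Psi/A$ and rank at most $r+1$.

We now use induction on the depth, up to $3/\varepsilon^6$. For $r\le2/\varepsilon$ we have $G^{r+2}\le A^\varepsilon$. Hence the sum of $\#\Omega\cdot\Psi^\varepsilon$ grows by only a constant factor from one depth to the next, and remains $O(KW^{1+\varepsilon})=O(N^{1+2\varepsilon})$. A subproblem of rank $r$ has size at least a constant times $K^r$, so $r\le2/\varepsilon$ continues to hold.

Finally, a path with $s$ arcs satisfying $\Psi'=O(\Psi/G)$ has at most $s+1$ other arcs, as each of those lowers the rank. Since $\Psi=O(W)$ at the root and $\Psi\ge1$ everywhere, $s\le1/\varepsilon^6$. So the depth $3/\varepsilon^6$ is never reached. □

Pools have $O(m+E)$ items. For each tile we test $O(H^r\Psi\log N)$ possible certificates and $O(G^r)$ nearby anchors. By Lemma 7, the tree is built in time $mWN^{4\varepsilon}\operatorname{polylog}N$.

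**Lemma 8.** *Consider a subproblem with pool $F$ and weights $w$, before its auxiliary items and perturbation are added. Let $x\in\{0,1\}^F$ have $Vx$ in the region, and let $j$ be an item. There are a path down to a leaf and $\hat x\in\{0,1\}^F$ such that*

1. *$w\cdot\hat x\le w\cdot x$, $\hat x_j=x_j$, and $V\hat x-Vx\in O(E)[-e,e]$;*
2. *$\hat x$ deviates from the defaults along the path on $O(K)$ items;*
3. *for each arc on the path, with center $b$, the items that $\hat x$ chooses from the parent's pool sum to a point of $b+O(K)B+O(E)[-e,e]$, in the parent's coordinates;*
4. *if the path enters a projected child, then $\sum|\chi(v_i)|=O(K)$, summed over the flips of $\hat x$ in that child's pool.*

*Proof.* We use induction on the height. At a leaf, take the defaults except at $j$.

Otherwise extend $x$ by zeros on the auxiliary items, and let $b'$ be the center of its tile. Let $\omega_0<1/2$ be the total perturbed weight of the new dummies. In each case below we find a child and a solution $x'$ such that

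- $x'$ satisfies part 2 of Lemma 6;
- $x'$ deviates from the defaults of the arc on $O(K)$ items;
- the restriction of $x'$ to the child's pool lies in the child's region.

We apply the induction hypothesis to that restriction, and complete the result by the other entries of $x'$ to get $\hat x$. We will check that $w\cdot\hat x\le w\cdot x+\omega_0$ for the perturbed weights. By integrality, $w\cdot\hat x\le w\cdot x$ for the unperturbed weights. In particular, $\hat x$ uses no new heavy item. Deleting the new dummies changes its sums by at most $E$ times $e$, and the claims follow.

*Case 1: the tile has a lifted child,* with pool $C$ and level $\mu$. If $\mu$ is the last level, all losses together are at most $\mu$, and we take $x'=x$. Otherwise we apply Lemma 6 at the next level $\mu^+$.

No loss lies strictly between $\mu$ and $\mu^+$. So $x'$ has at most $3J$ flips outside $F_\mu$, and by (a) at most $4J$ outside $C$. Its flips in $C$ therefore sum to a vector of norm at most $7J$. Their loss is at most $5J\mu$. This is immediate if $\mu^+\le2\mu$. If $\mu^+>2\mu$, the choice of levels shows that each item of $F_\mu$ has loss at most $\mu/|F|$. By (b), $x'$ lies in the child's region. Also $w\cdot\hat x\le w\cdot x'\le w\cdot x$.

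*Case 2: the tile has no certificate at $\mu_0$.* Apply Lemma 6 at $\mu_0$. Let $\bar x$ and $\bar x'$ arise from $x$ and $x'$ by undoing the flips in $D^0$. Then $\ell_{b'}(\bar x')\le2\Gamma_{b'}$.

Let $b$ be an anchor with $b'\in b+\frac12S_b$ and $\Gamma_b\ge\Gamma_{b'}$. From now on, objects without a subscript belong to $b$. Both $V\bar x$ and $V\bar x'$ lie in $b'+3JB\subseteq b+S$. For any solution $\tilde x$ with $V\tilde x\in b+S$, equation (2) gives
$$\ell(\tilde x)=w\cdot\tilde x-f(V\tilde x)+g(V\tilde x-b)\le\ell_{b'}(\tilde x)+\Gamma.\tag{3}$$
In particular, $\ell(\bar x')\le3\Gamma$.

Put $o=Vy-b$ and $u=V\bar x'-b$; both are in $S$. Let $s$ be the sum of $u_i$ over any subset of the flips of $\bar x'$. Making only these flips, or only the remaining ones, shows that $g(o+s)\le3\Gamma$ and $g(u-s)\le3\Gamma$. Averaging with $-o$ and $-u$ gives $g(\pm s/2)\le2\Gamma$. Hence $s\in8Q$.

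It follows that $\sum|\chi_l(v_i)|\le16$ over the flips of $\bar x'$, for each $l$. So at most $16rK+3K$ of these flips are outside the child's pool $C$, and their sum lies in $19rS$. The flips inside $C$ sum to a point of $(19r+2)S$. Since $x'$ differs from $\bar x'$ on at most $J$ items, $x'$ lies in the child's region. If the child is not projected, then $w\cdot\hat x\le w\cdot x'\le w\cdot x$, and we are done.

Suppose the child is projected. Up to a constant, its objective is the sum of $\ell_i+\Gamma|\chi(v_i)|/K$ over the flips in $C$. This sum is $O(\Gamma)$ for $\bar x'$, and each item of $C$ contributes at most $2\Gamma/K$. So it is $O(\Gamma)$ for $x'$, and by induction for $\hat x$. This gives claim 4.

The sums $V\hat x$ and $Vx'$ have the same integer part, and $\chi(e)=1$. Thus they differ by $O(K)$ times $e$, and (2) gives
$$w\cdot\hat x\le w\cdot x'+O(\Gamma+K|\theta\cdot e|).\tag{4}$$

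It remains to show that the step from $x$ to $x'$ saved this much weight. Put $\gamma=\ell(\bar x)+\omega_0$ and $\bar u=V\bar x-b$. The solution $\bar x$ leaves at least $E/2$ new dummies of each sign unused. Adding them shows that
$$0\le g(\bar u+se)\le\gamma-s\,\theta\cdot e\qquad\text{for }|s|\le E/2 .$$
Hence $|\theta\cdot e|\le2\gamma/E$ and $g(\bar u\pm Ee/2)\le2\gamma$. Averaging with $-\bar u$ gives $g(\pm Ee/4)\le\gamma+\Gamma/2$. Since $Ke\notin Q$,
$$\Gamma<g(Ke)+g(-Ke)\le(4/G)(2\gamma+\Gamma).$$
Therefore $\Gamma+K|\theta\cdot e|=O(\gamma/G)$. By Lemma 6 and (3),
$$w\cdot x'\le w\cdot x-\ell(\bar x)+3\Gamma=w\cdot x+\omega_0-\gamma+3\Gamma.$$
Together with (4), this gives $w\cdot\hat x\le w\cdot x+\omega_0$. □

### 4.4 The dynamic program

*Proof of Theorem 5.* From now on we consider only the input items, with their original weights. Let $\hat x$ be the solution that Lemma 8 provides at the root for an optimal solution and an item $j$.

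We associate an affine function $\alpha$ with each subproblem. In a mixed subproblem, $\alpha$ is the first coordinate. In or below a projected child, note that $a_i-\chi(v_i)$ is a linear function of the integer part of $v_i$ before the projection. It is therefore a linear function of the current vector of item $i$. Let $\alpha$ be this function plus the constant $\sum\chi(v_i)y_i$, summed over the input items in the current pool, where $v_i$ and $y$ are those of the projection.

Consider an arc on the path of $\hat x$, with center $b$. Restrict $\hat x$ to the parent's pool and change any $O(K)$ entries. By claims 3 and 4, the profit of the result is within $O(E)$ of $\alpha(t)$ for some integer point $t\in b+O(K)B$. Call the integers within $O(E)$ of these values the *admissible labels* of the arc. There are $O(EK^r\Psi)$ of them. At a leaf, the admissible labels are the $O(E)$ integers near the constant $\alpha$.

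We build an acyclic graph that assembles solutions from the leaves towards the root. To cross a tree arc, we add the rounded total profit of its defaults to the current label. We then go through the items that have these defaults, and each may keep or change its default. A change adds $\pm\lfloor a_i\rfloor$ to the label. The items of a leaf are treated in the same way, starting from label zero.

A vertex records the tree arc or leaf, the position among its items, the number of changes made there, and the label. We allow $O(K)$ changes and only admissible labels. Paths arriving at the same subproblem with the same label are joined. Each step that decides an item has length $w_ix_i$.

A complete path represents a solution. Its length is the weight of that solution, and its final label is within $O(K)$ of the profit. The solution $\hat x$ is represented. So there is $\delta=O(E)$ with the following two properties, where we call a path *feasible* if its length is at most $c$.

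- The label of each complete path is within $\delta$ of its true profit.
- For each optimal $x$ and each $j$, some feasible path agrees with $x$ at $j$ and has label at least $\mathrm{OPT}-\delta$.

Compute shortest distances from the leaves, and let $T$ be the largest label of a feasible complete path. Then $|T-\mathrm{OPT}|\le\delta$. Next compute shortest distances to the final vertices with label at least $T-2\delta$. The two passes tell us, for all items and both values, whether a feasible path with such a label takes that value.

Every value taken by an optimal solution passes this test. Every value that passes is taken by a feasible solution of profit at least $\mathrm{OPT}-4\delta$, and $4\delta\le K^2$. Fixing the items for which only one value passes is therefore a $\Delta$-reduction.

Each tile produces at most two arcs. By Lemma 7, there are $O(EG^rKW^{1+\varepsilon})$ admissible labels in total, and each occurs in $O(mK)$ vertices. The running time is $O(mWN^{5\varepsilon})=O((mp_{\max}/\Delta)^{1+14\varepsilon})$. Rescaling $\varepsilon$ proves the theorem. □

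## A Proof of Lemma 6

We may assume $r\le2/\varepsilon$ and $\Psi=O(N)$, as shown in the proof of Lemma 7, which does not use this lemma. Put $k=4\log_2N$ and $L=\lfloor J/(20k^5)\rfloor$. Then $A^{2r}<L$, and $2k^2B$ contains fewer than $2^k$ points of $\mathbb L$. Write $Uh=\sum h_iu_i$.

We use the flatness theorem [9]: if a compact convex set in $\mathbb R^d$ contains no integer point, some nonzero integer functional varies by $O(d^2)$ on it.

**Cheap items reach every direction.** Let $R\subseteq F_\mu$ omit at most $J$ items of $F_\mu$. We claim that
$$\{Uh:h\in[0,1]^R,\ \ell\cdot h\le J\mu\}\supseteq64JB.\tag{5}$$
Every point of $(H-r)B$ equals $Uh$ for some $h\in[0,1]^F$ with $\ell\cdot h\le\Gamma\le J\mu$. The entries of $h$ outside $R$ sum to at most $2J$. So the convex set in (5), enlarged by $2JB$, contains $(H-r)B$. Comparing support functions gives (5).

**Generators.** A *representation* of a vector is a nonempty set of at most $k$ items of $F_\mu$ whose $u_i$ sum to it. Call a vector *popular* if it has $3Lk^2$ pairwise disjoint representations. For an unpopular vector, the union of a maximal disjoint family has fewer than $3Lk^3$ items and meets every representation.

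Let $X$ be the set of $i\in F_\mu$ for which $u_i$ is not a difference of two popular vectors. We claim that $|X|\le12Lk^5$. Assume $|X|\ge3Lk^3$, and try to guess a given $k$-subset of $X$ by uniformly random choices. First guess its sum. Then repeatedly guess one of its items and subtract that item from the sum. If the current sum is unpopular, guess among the fewer than $3Lk^3$ items above. Otherwise guess among all of $X$.

By the definition of $X$, two consecutive sums cannot both be popular. So each subset is guessed with probability at least $2^{-k}(3Lk^3|X|)^{-k/2}$. There are at least $(|X|/k)^k$ subsets, and the claim follows.

Choose a maximal set of popular vectors with distinct subset sums. It has at most $k$ members, and every popular vector is a combination of them with coefficients in $\{0,\pm1\}$. In the mixed case, append the *virtual* vectors $\sigma2^{-l}e$ for $0\le l\le\log_2N$, where $\sigma=\pm1$ satisfies $\sigma\,\theta\cdot e\ge0$.

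Call the resulting generators $g_1,\dots,g_d$. Then $d\le2k$ and $\|g_l\|\le k$. Let $\pi:\mathbb R^d\to\mathbb R^r$ map the unit vectors to the generators. Each $i\in F_\mu\setminus X$ has a preimage $\hat u_i\in\{-2,\dots,2\}^d$ with $\pi(\hat u_i)=u_i$. By (5), $\Lambda=\pi(\mathbb Z^d)$ has full rank.

Call $\psi\in\mathbb Z^d$ *trivial* if $\psi=\xi'\circ\pi$ for a functional $\xi'$ such that $q\xi'$ is integral on $\mathbb L$ for some integer $1\le q<A^2$. We show that either the lemma's conclusion holds, or the following does.

> (∗) There are a nontrivial $\psi\in\mathbb Z^d$, a functional $\xi$, and a set $R\subseteq F_\mu\setminus X$ with $|F_\mu\setminus R|\le J$, such that $\zeta=\xi\circ\pi-\psi$ has these properties. Its entries have absolute values summing to at most $\tau/4$. Moreover, $|\sum_{i\in R}h_i\zeta(\hat u_i)|=O(k^2)$ for all $h\in[0,1]^R$ with $\ell\cdot h\le5J\mu$ and $\|Uh\|\le8J$.

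If the finite group $\mathbb L/\Lambda$ has an element of order at least $A^2$, it has a character of that order. This is a functional $\xi$ that is integral on $\Lambda$ and for which $\psi=\xi\circ\pi$ is nontrivial. Then (∗) holds with $\zeta=0$ and $R=F_\mu\setminus X$.

**Rounding.** Otherwise $|\mathbb L/\Lambda|\le A^{2r}$. Any $A^{2r}$ vectors of $\mathbb L$ then have a nonempty subset with sum in $\Lambda$. Remove such subsets from $D\setminus\{j\}$ as long as possible. Let $D^0$ consist of what remains, together with $j$ if $j\in D$. Then $|D^0|\le A^{2r}$, and
$$s=\sum_{i\in D\setminus D^0}u_i\in\Lambda,\qquad\|s\|\le2J.$$

For each non-virtual generator, greedily choose $2L$ representations, all mutually disjoint and avoiding $D^0\cup\{j\}$. This is possible because fewer than $3Lk^2$ items are ever blocked. The chosen items form the *reserve*. Let $R$ be $F_\mu$ without $X$, $D^0$, $j$ and the reserve, so that $|F_\mu\setminus R|\le J$. Define the polytope
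$$Y=\Big\{\nu+\sum_{i\in R}h_i\hat u_i:\ \nu\in[L/2,\,3L/2]^d,\ h\in[0,1]^R,\ \ell\cdot h\le J\mu\Big\}.$$
Every such $\nu$ has $\|\pi(\nu)\|\le J$. By (5), $\pi(Y)\supseteq s+40JB$.

Suppose $Y$ contains an integer point $\hat s$ with $\pi(\hat s)=s$. Keeping $\nu$ fixed, choose a basic solution $h$ for $\hat s$. It has at most $d+1$ fractional entries. After rounding them down, the remainder $\nu'=\hat s-\sum\lfloor h_i\rfloor\hat u_i$ is an integer vector in $[0,2L]^d$.

Let $x'$ flip $D^0$, the items with $h_i=1$, and $\nu'_l$ of the reserved representations of each non-virtual $g_l$. The flips outside $D^0$ have loss at most $2J\mu$. Leaving out the virtual generators gives $Vx'-Vx=-\sigma\lambda e$ with $0\le\lambda\le4L$, so $\theta\cdot(Vx'-Vx)\le0$. By (2),
$$w\cdot x'\le w\cdot x-\ell(D\setminus D^0)+2J\mu.$$
If $\ell(D\setminus D^0)\le2J\mu$, take $x'=x$ instead. In both cases the conclusion of the lemma holds.

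**A flat direction.** Suppose there is no such point. The integer points of $\pi^{-1}(s)$ form a translate of the lattice $\mathbb Z^d\cap\ker\pi$, which spans $\ker\pi$. This lattice is a direct summand of $\mathbb Z^d$. It is nonzero, since $Y$ meets $\pi^{-1}(s)$. The flatness theorem therefore gives $\psi\in\mathbb Z^d$ that does not vanish on $\ker\pi$ and varies by at most $\omega=O(k^2)$ on $Y\cap\pi^{-1}(s)$. In particular, $\psi$ is nontrivial.

The minimum of $\psi$ on $Y\cap\pi^{-1}(t)$ is a convex function of $t$. Let $\psi_0$ be its value at $s$ and $\xi$ a subgradient there. The affine function
$$p\mapsto\psi(p)-\psi_0-\xi\cdot(\pi(p)-s)$$
is non-negative on $Y$ and at most $\omega$ on $Y\cap\pi^{-1}(s)$. If $p\in Y$ and $\|\pi(p)-s\|\le40J$, some $p'\in Y$ has $\pi(p+p')/2=s$. So the function is at most $2\omega$ at $p$. Hence $\zeta=\xi\circ\pi-\psi$ varies by at most $2\omega$ on this part of $Y$.

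Taking $h=0$ and varying $\nu$ shows that $\sum_l|\zeta_l|\le2\omega/L\le\tau/4$. Fixing $\nu$ and comparing $h/5$ with $0$ gives the second bound in (∗).

**From (∗) to a certificate.** Subtracting a functional that is integral on $\mathbb L$ from $\xi$, and its composition with $\pi$ from $\psi$, preserves (∗). In the mixed case, we can thus make $\psi$ zero at the generator $\sigma e/N$. Each further virtual generator is twice the previous one, and $\xi$ is within $\tau/4$ of an integer on it. By induction, $\psi$ is zero on all of them, and $|\xi\cdot e|\le\tau/4$.

After subtracting an integer vector, we may also assume that some $\tilde\xi\in\Xi$ differs from $\xi$ by at most $\tau/2$ on $B$. This step does not change $\xi\cdot e$. We show that $\tilde\xi$ is a certificate.

For $i\in F_\mu\setminus X$ we have $|\tilde\xi\cdot u_i-\psi(\hat u_i)|\le\tau$. So these items are in $C$, and (a) holds.

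For (b), the restriction of $h$ to $R$ has $\|Uh\|\le8J$. By (∗), the sum in (b) is at most $O(k^2)+4J\tau+J\tau\le K\tau$ in absolute value.

For (c), the vectors of $C$ span $\mathbb R^r$ by (5), so the lifted rank is $r+1$ or $r$. If it is $r+1$, then (1) gives $\Psi'=O(\tau\Psi)\le\Psi/A$.

If it is $r$, then $z_i=\xi'\cdot v_i$ on $C$ for a functional $\xi'$ with $\xi'\cdot e=0$. Suppose $\Psi'>\Psi/A$. By (1), the integer parts of the $v_i$, $i\in C$, generate a lattice of index $\kappa=O(A)$, and their hull has volume at least a constant times $\Psi/A$. As this hull lies in $B$, it contains $B/O(A)$.

Now $\kappa\xi'$ is integral on $\mathbb L$. Also $|\xi'-\tilde\xi|\le\tau$ on the hull, so $|\xi'-\xi|=O(A\tau)$ on $B$. For every generator,
$$|\xi'\cdot g_l-\psi_l|=O(kA\tau)<1/\kappa.$$
Both terms are multiples of $1/\kappa$, so they are equal. Then $\psi=\xi'\circ\pi$ is trivial, a contradiction. This proves (c).

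Thus (∗) yields a certificate at level $\mu$. Since there is none, the conclusion of the lemma holds. □
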